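\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\N}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\Imag}{Im}

\title{Continuous Counterexamples to Causal Identifiability with\\ Two Noisy Gaussian Treatments and No Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a Gaussian treatment and its outcome are both observed with Gaussian noise, a nonlinear causal effect can be identified without side information, as P\"oll\"anen and Marttinen showed under smoothness conditions. We study how far this extends to several treatments. For two or more treatments and any two error covariances whose difference is indefinite, we construct bounded continuous outcome functions, with constant slope in no direction, that produce exactly the same observed distribution. The two models can assign opposite signs to an average causal effect. More generally, we determine, apart from a null set of ties, which finite families of error covariances can be made indistinguishable in this way. The functions we construct are not smooth, and some irregularity is necessary: with two treatments, we prove identifiability among continuously differentiable outcome functions with finitely many critical points and no direction of constant slope. With three or more treatments these conditions no longer suffice, even for analytic functions and independent errors.
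\end{abstract}

\section{Introduction}

Estimating the effect of a treatment on an outcome usually presupposes that the treatment is recorded correctly. If only a noisy version is available, the regression of the outcome on the recorded value is a biased description of what an intervention would do \citep{carroll2006}. The bias can be removed when the error distribution is known, or when it can be learned from side information such as replicates or instruments.

Side information is not always needed. \citet{schennach2013} proved that nonlinearity of the regression function generally identifies a scalar measurement error model. \citet{pollanen2024} built on this result to identify a causal model with observed confounders, a conditionally Gaussian treatment and Gaussian noise. They require the outcome function to be continuously differentiable, to have finitely many critical points, and to be nonlinear for some value of the confounders. Their treatment is a scalar, and they mention vector-valued versions of the model as a natural extension.

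Many applications call for that extension. Systolic and diastolic blood pressure, for instance, are both measured with error, and so are the concentrations of the components of air pollution. One obstruction is easy to see. If the outcome function has constant slope along some direction, then noise in that direction can be exchanged for noise in the outcome. We call such functions \emph{flat}. For a scalar treatment the flat functions are the affine ones, so it is natural to expect that flatness remains the only obstruction in higher dimensions, and that smoothness is only a technical convenience.

We show that both expectations are wrong. Two error variances are always ordered, but two error covariance matrices need not be. When they are not, each model blurs some direction more than the other does, and it can conceal rapid oscillations of its outcome function in that direction. Oscillations readily give models that are close to each other. Our main result is that they can be arranged to make the observed distributions \emph{equal}, while all the outcome functions remain \emph{continuous}. The construction works in every dimension $d\ge2$ and for any finite number of models, provided that each of them has a direction that it blurs the most. A converse shows that this condition is necessary apart from ties.

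Earlier multivariate results do not cover this setting. \citet{benmoshe2021} treats linear regression, and \citet{wang2004} treats parametric regression with Berkson errors under an assumed identifiability condition. The closest nonparametric result is due to \citet{gassiat2022}, who allow vector regressors and arbitrary noise distributions. They require tails strictly lighter than Gaussian, which excludes the present model. Appendix~\ref{app:lit} discusses these works and the origins of the techniques we use.

In summary, we find the dimensions in which excluding flat functions identifies the Gaussian model. For continuous outcome functions it does so only when $d=1$. Under the smoothness conditions of \citet{pollanen2024} it does so exactly when $d\le2$. We also show that, under those smoothness conditions, requiring a local extremum gives identifiability in every dimension.

\section{Methods}

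\subsection{Models for causal estimation}

We use the structural causal model of \citet{pollanen2024} with a treatment $X^*\in\R^d$:
\begin{equation}\label{eq:model}
X^*\mid Z\sim\N(m(Z),S(Z)),\qquad X=X^*+\Delta X,\qquad Y=g(Z,X^*)+\Delta Y .
\end{equation}
The errors $\Delta X\sim\N(0,T)$ and $\Delta Y\sim\N(0,\sigma^2)$ are independent of each other and of $(Z,X^*)$. The matrices $S(z)$ and $T$ are positive definite, $\sigma>0$, and $g$ is a real Borel function. The confounders $Z$, the measurement $X$ and the outcome $Y$ are observed. The causal quantity of interest is $g(z,x^*)=\E[Y\mid z,do(x^*)]$. The parameter is $\theta=(m,S,T,\sigma,g)$, and functions $g(z,\cdot)$ that agree almost everywhere are regarded as equal. Our counterexamples need no confounders, and there we omit $z$.

\begin{definition}
Two parameters are \emph{equivalent} if they give the same law of $(X,Y)$ given $Z=z$ for every $z$. A class of parameters is \emph{identifiable} if no two distinct members are equivalent.
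\end{definition}

\begin{definition}
A function $g:\R^d\to\R$ is \emph{flat} if there are $v\ne0$ and $c\in\R$ such that, for every $t\in\R$, we have $g(x+tv)=g(x)+tc$ for almost every $x$.
\end{definition}

\subsection{Reduction to Gaussian smoothing}

For a matrix $A\succeq0$, let $\xi_A\sim\N(0,A)$ and $P_AF(x)=\E F(x+\xi_A)$. Fix $z$, suppress it from the notation, and put
\begin{equation}\label{eq:reparam}
V=S+T,\qquad \Sigma=S^{-1}-V^{-1}\succ0,\qquad h(w)=g(m+Sw).
\end{equation}
For fixed $V$, the map $T\mapsto\Sigma$ is a bijection from $\{0\prec T\prec V\}$ onto the positive definite matrices. Both it and its inverse preserve the order $\preceq$. Also, $h$ is flat exactly when $g$ is. The next lemma is the standard passage from classical to Berkson error in Gaussian models \citep{carroll2006}.

\begin{lemma}\label{lem:reduce}
Parameters $\theta$ and $\theta'$ are equivalent if and only if, for every $z$, we have $m=m'$, $V=V'$ and
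\begin{equation}\label{eq:equiv}
e^{-\sigma^2t^2/2}P_\Sigma e^{\ii th}=e^{-\sigma'^2t^2/2}P_{\Sigma'}e^{\ii th'}\qquad\text{for all }t\in\R .
\end{equation}
\end{lemma}

\begin{proof}
The law of $X$ is $\N(m,V)$. Let $U=V^{-1}(X-m)$ and $W=S^{-1}(X^*-m)$. Then $\mathrm{Cov}(W,U)=\mathrm{Cov}(U)=V^{-1}$, so $W-U\sim\N(0,\Sigma)$ is independent of $U$. Since $Y=h(W)+\Delta Y$, the left side of \eqref{eq:equiv} is the conditional characteristic function of $Y$ given $U$. It is continuous in the value of $U$.
\end{proof}

If there are no confounders and $h$ is flat along $(v,c)$, then $\Sigma'=\Sigma-\varepsilon vv^\top$, $\sigma'^2=\sigma^2+\varepsilon c^2$ and $h'=h$ satisfy \eqref{eq:equiv} for small $\varepsilon>0$. This is why flat functions must be excluded. We will also need to cancel the noise that two models have in common.

\begin{lemma}\label{lem:cancel}
For $A\succ0$, the operator $P_A$ is injective on $L^\infty$. Suppose that $P_AF=P_{A'}F'$ for bounded Borel $F,F'$ and $A,A'\succ0$, and that $A-A'=B-B'$ with $B,B'\succeq0$. Then $P_BF=P_{B'}F'$ almost everywhere, and everywhere if $F$ and $F'$ are continuous.
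\end{lemma}

\begin{proof}
The operator $P_A$ multiplies the distributional Fourier transform by a smooth function without zeros, so it is injective. Moreover $P_{A'}P_BF=P_{B'}P_AF=P_{A'}P_{B'}F'$.
\end{proof}

\subsection{Identifiability analysis}

Proposition 1 of \citet{pollanen2024} states that, for $d=1$, the parameters satisfying the following conditions form an identifiable class:
\begin{enumerate}
\item[1)] for every $z$, the function $g(z,\cdot)$ is continuously differentiable;
\item[2)] for every $z$, its gradient vanishes at only finitely many points;
\item[3)] for some $z$, it is not flat.
\end{enumerate}
We have worded the conditions so that they make sense for every $d$. We first replace conditions 1) and 2) by continuity, and then restore them.

\subsubsection{Continuous outcome functions}

Fix the covariance $V$ of $X$ and distinct candidates $T_1,\dots,T_N$ for the error covariance, where $N\ge2$ and $0\prec T_j\prec V$. Let $S_j=V-T_j$. Call $T_j$ \emph{exposed} if
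\[
\kappa^\top S_j^{-1}\kappa>\max_{j'\ne j}\kappa^\top S_{j'}^{-1}\kappa\qquad\text{for some }\kappa\in\R^d ,
\]
and \emph{dominated} if the opposite strict inequality holds for every $\kappa\neq0$.

\begin{proposition}\label{prop:cont}
Consider models $\theta_j=(0,S_j,T_j,\sigma_j,g_j)$, $j=1,\dots,N$, without confounders.
\begin{enumerate}
\item[(a)] Let $d\ge2$ and $\sigma_1=\dots=\sigma_N$. If every $T_j$ is exposed, there are continuous non-flat functions $g_j:\R^d\to[0,1]$ for which $\theta_1,\dots,\theta_N$ are all equivalent.
\item[(b)] Let $d\ge1$ and let the $\sigma_j$ be arbitrary. If some $T_j$ is dominated and $\theta_1,\dots,\theta_N$ are equivalent, then all the Borel functions $g_1,\dots,g_N$ are affine almost everywhere.
\item[(c)] Let $N=2$ and $\sigma_1=\sigma_2$. Continuous non-flat $g_1,g_2$ making $\theta_1$ and $\theta_2$ equivalent exist if and only if $T_1-T_2$ has both a positive and a negative eigenvalue.
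\end{enumerate}
\end{proposition}

\begin{proof}[Proof outline]
The complete argument is in Appendices~\ref{app:construction} and~\ref{app:cont}. For (a), we build the level sets of the functions $h_j$. An approximate level set is described by a function that equals $0$ or $1$ outside finitely many thin slabs and takes fractional values inside them. We replace each fractional value by a fine pattern of zeros and ones with the same local average, oscillating in the direction in which $T_j$ is exposed. Doing this at two slightly different averages splits one level set into two strictly nested ones, and repeated splitting produces a continuous function.

Each split slightly violates \eqref{eq:equiv}. To retain continuity, the violation must be repaired inside the new slabs, whose volume tends to zero. We show that a Fourier coefficient can be corrected from within the slabs at a cost exponential in its frequency, and that the exponent stays bounded over all generations. The slabs have analytic faces, so the violations decay fast enough to pay this cost.

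For (b), domination forces $e^{\ii th_j}$ to be an entire function without zeros and of controlled growth, and hence $h_j$ to be affine. Part (c) follows from (a) and Lemma~\ref{lem:cancel}.
\end{proof}

Parts (a) and (b) decide every family except those in which
$\max_{\|\kappa\|=1}\min_{j'\ne j}\kappa^\top(S_j^{-1}-S_{j'}^{-1})\kappa=0$ for some $j$. Adding $\varepsilon I$ to $S_j^{-1}$ shifts this quantity by $\varepsilon$, so these ties form a null set.

Part (a) applies with arbitrarily large $N$ even for two independent treatments with independent errors. Indeed, take $S_j^{-1}=\diag(\cos\alpha_j,\sin\alpha_j)$ with distinct $\alpha_j\in(0,\pi/2)$, and a large diagonal $V$. Then $T_j$ is exposed at $\kappa=(\sqrt{\cos\alpha_j},\sqrt{\sin\alpha_j})$.

Nothing similar occurs when $d=1$. There the smaller of two distinct variances is dominated, so (b) and condition 3) identify $T$. Then \eqref{eq:equiv} and Lemma~\ref{lem:cancel} identify $e^{-\sigma^2t^2/2}e^{\ii th}$ for every $t$ and $z$, and hence $\sigma$ and $g$.

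\subsubsection{Smooth outcome functions}

\begin{proposition}\label{prop:smooth}
Consider the model \eqref{eq:model}, with confounders allowed.
\begin{enumerate}
\item[(a)] For $d=2$, the class satisfying conditions 1)--3) is identifiable.
\item[(b)] For every $d\ge3$ it is not identifiable, even if $g$ is real analytic and $T$ is diagonal.
\item[(c)] For every $d$, the class in which conditions 1) and 2) hold and $g(z,\cdot)$ has a local extremum for some $z$ is identifiable.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof outline]
Part (b) is proved by the example in Section~\ref{sec:three}, and the other parts in Appendix~\ref{app:smooth}. Magnifying the graph of $h$ near a point shows that equivalent models satisfy
\[
\nabla h^\top(\Sigma-\Sigma')\nabla h+\sigma^2-\sigma'^2\ge0 .
\]
Near a local extremum the gradient takes all small values, and (c) follows. For (a), the difference of the two joint error covariances is a $3\times3$ matrix. After the common noise is cancelled, one of the models therefore retains noise in at most one direction. In the main case, the inequality and condition 2) make the function defining its graph monotone in that direction. A convexity property of Gaussian smoothing then forces flatness.
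\end{proof}

Thus conditions 1) and 2) play a different role in each dimension. They are unnecessary for one treatment and insufficient for three. For two treatments they suffice together with condition 3), and they cannot be replaced by continuity.

\section{Examples and results}

Both examples have independent measurement errors and use the matrices
\begin{equation}\label{eq:matrices}
S_1=\begin{pmatrix}5&-3\\-3&2\end{pmatrix},\quad T_1=\diag(1,4),\qquad
S_2=\begin{pmatrix}2&-3\\-3&5\end{pmatrix},\quad T_2=\diag(4,1).
\end{equation}
Here $S_1+T_1=S_2+T_2$, while $S_1^{-1}=\left(\begin{smallmatrix}2&3\\3&5\end{smallmatrix}\right)$ and $S_2^{-1}=\left(\begin{smallmatrix}5&3\\3&2\end{smallmatrix}\right)$. Hence $\Sigma_1-\Sigma_2=\diag(-3,3)$.

\subsection{Opposite average effects with two treatments}\label{sec:two}

Fix $s>0$ and $a=(1/2,1/2)$. We compare the intervention that draws the treatment from $\N(a,s^2I)$ with the one that draws it from $\N(-a,s^2I)$. Let
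\[
f(w)=0.5+0.09\sin(w_2-w_1)+0.01\cos(w_1+w_2).
\]
The quadratic forms of $\Sigma_1$ and $\Sigma_2$ agree at the frequencies of $f$, so $P_{\Sigma_1}f=P_{\Sigma_2}f$. For any $K\geq 2$, Theorem~\ref{thm:construction} in Appendix~\ref{app:construction} gives continuous periodic $h_1,h_2$ with values in $[0,1]$ that define equivalent models and have the same Fourier coefficients as $f$ for $\|\kappa\|\le K$. They are not flat, because they are bounded and their frequencies span $\R^2$.

With $g_j(x)=h_j(S_j^{-1}x)$, the sine term becomes $0.09\sin(x_1+2x_2)$ in the first model and $-0.09\sin(2x_1+x_2)$ in the second. The constant and cosine terms do not affect the comparison. The remaining frequencies contribute at most $2\sum_{\|\kappa\|>K}\exp(-s^2\|S_j^{-1}\kappa\|^2/2)$. As $K\to\infty$, the average effects in the two models therefore tend to
\[
+0.18\,e^{-5s^2/2}\sin(3/2)\qquad\text{and}\qquad-0.18\,e^{-5s^2/2}\sin(3/2).
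\]
For large $K$, no amount of observational data determines which intervention is better.

\subsection{Opposite monotone effects with three treatments}\label{sec:three}

Append to \eqref{eq:matrices} an independent third treatment whose variance and error variance are $1$ in both models. With $r=4+\tanh x_3$, set
\begin{align*}
g_1(x)&=(r-5/r)\,x_1+(2r-8/r)\,x_2, & \sigma_1^2&=13,\\
g_2(x)&=-(2r+8/r)\,x_1-(r+5/r)\,x_2, & \sigma_2^2&=1 .
\end{align*}
Given $(X_3^*,X_3)$, the vector $(X_1,X_2,Y)$ is centered Gaussian. In both models its covariance is
\[
\begin{pmatrix}6&-3&-r-1/r\\-3&6&r-1/r\\-r-1/r&r-1/r&r^2+7+13/r^2\end{pmatrix},
\]
so the models are equivalent. Since $r>3$, the function $g_1$ has positive derivatives in $x_1$ and $x_2$ everywhere, while $g_2$ has negative ones. In particular, neither has a critical point.

Suppose that $v\cdot\nabla g_1$ is constant. Its coefficient of $x_1$ is $v_3(1+5/r^2)\,dr/dx_3$, so $v_3=0$. Then $(v_1+2v_2)r-(5v_1+8v_2)/r$ is constant, which gives $v=0$. The same argument applies to $g_2$. Both models therefore satisfy conditions 1)--3). For $d>3$, append further independent treatments in the same way and add $\sum_{k=4}^de^{x_k}$ to both functions. This preserves equivalence and conditions 1)--3), and proves Proposition~\ref{prop:smooth}(b).

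\section{Conclusion}

In the Gaussian measurement error model, identification from nonlinearity alone is special to a scalar treatment. With two treatments, continuous non-flat outcome functions can make arbitrarily many error covariances indistinguishable, and can leave the sign of an average causal effect undetermined. The smoothness conditions of \citet{pollanen2024} recover identifiability for two treatments but not for three. Methods for several noisy treatments therefore need further assumptions, such as the one in Proposition~\ref{prop:smooth}(c), or side information.

Our counterexamples are worst cases, and we do not claim that they are typical. The continuous ones resemble the Cantor function in being locally constant on an open set of full measure. We do not know whether H\"older or Lipschitz examples exist for $d=2$, or whether condition 2) can be removed from Proposition~\ref{prop:smooth}(a). Proposition~\ref{prop:cont} also leaves ties among three or more covariances undecided.

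\appendix
\section*{Appendix}

\section{Review of literature on related models and techniques}\label{app:lit}

\textbf{Identification without side information.} The failure of identifiability in the linear Gaussian model is classical \citep{reiersol1950}. \citet{benmoshe2021} gives necessary and sufficient conditions for linear models with several regressors, in terms of transferring normal components between regressors and errors. The obstruction caused by flat functions is of that kind. \citet{schennach2013} allow non-Gaussian variables and a nonparametric regression function of one regressor, and their exceptional cases form a parametric family. The theorem of \citet{gassiat2022} applies to the signal $(X^*,g(X^*))$ under a dependence condition, provided that its Laplace transform has order of growth less than two. \citet{capitao2023} give geometric criteria for the dependence condition. A Gaussian treatment has order exactly two.

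\textbf{Related latent variable models.} \citet{wang2004} verifies identifiability in several parametric Berkson models with isotropic Gaussian errors, where any two error covariances are ordered. \citet{hu2025} identifies multivariate latent variables from three measurements. \citet{nguyen2026} construct non-identifiable Gaussian mixtures in which the scale varies between components, whereas each of our models has a single noise covariance.

\textbf{Techniques.} Reaching a pointwise constraint through ever faster oscillations is the idea of \citet{nash1954}. Doing so under a constraint on the spectrum resembles the construction of inner functions by \citet{aleksandrov1982}. Paying an exponential cost per frequency with a faster decay is borrowed from control theory \citep{lebeau1995}. The passage from nested sets to a continuous function is that of Urysohn's lemma, and Step 1 of Appendix~\ref{app:smooth} is an elementary wave front set argument \citep{hormander1983}. The functions in Section~\ref{sec:three} are linear in some variables with coefficients depending on another, like the forms with vanishing Hessian of \citet{gordan1876}. The proofs below do not rely on results from these works.

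\section{Construction theorem used to prove Proposition~\ref{prop:cont}}\label{app:construction}

Let $\T=\R/2\pi\mathbb Z$. We regard functions on $\T^d$ as periodic functions on $\R^d$, and normalize Fourier coefficients so that $\widehat 1(0)=1$. Write $q_j(\kappa)=\kappa^\top\Sigma_j\kappa/2$, so that $P_{\Sigma_j}$ multiplies the coefficient at $\kappa$ by $e^{-q_j(\kappa)}$.

\begin{theorem}\label{thm:construction}
Let $d\ge2$, and let $\Sigma_1,\dots,\Sigma_N\succ0$ be such that each $q_j$ strictly exceeds all the others at some point. Let $f_1,\dots,f_N$ be real trigonometric polynomials with $|f_j-1/2|\le1/10$ and with $P_{\Sigma_j}f_j$ independent of $j$. Let $\mathcal K\subset\mathbb Z^d$ be finite. Then there are continuous $h_j:\T^d\to[0,1]$ such that $\widehat h_j=\widehat f_j$ on $\mathcal K$ and, for every $t\in\R$, the function $P_{\Sigma_j}e^{\ii th_j}$ is independent of $j$.
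\end{theorem}

\subsection{Measuring the failure of equivalence}

For each $j$, choose a primitive integer vector at which $q_j$ exceeds all the other forms, and complete it to a basis of $\mathbb Z^d$. This gives coordinates $(u,v)\in\T\times\T^{d-1}$ and dual coordinates $\kappa=(k,l)$ in which the chosen vector is $(1,0)$. Objects with index $j$ are always written in the $j$th coordinates. Put $|\kappa|_j=|k|+|l|$, where $|l|$ is the $\ell^1$ norm.

Choose $\beta\in(0,1]$ small and $K$ large so that the sets
\[
\cC_j=\{\kappa\in\mathbb Z^d:\ |l|\le\beta|k|,\ |k|>K\}
\]
avoid $\mathcal K$ and the spectra of $f_1,\dots,f_N$, and so that $q_j-q_{j'}\ge c_0|\kappa|_j^2$ on $\cC_j$ for some $c_0>0$ and all $j'\ne j$. These sets are disjoint and symmetric about the origin. For a tuple $F=(F_1,\dots,F_N)$ of bounded functions and for $\kappa\notin\cC_j$, define
\[
(\cD F)_j(\kappa)=
\begin{cases}
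\widehat F_j(\kappa)-e^{q_j(\kappa)-q_{j'}(\kappa)}\widehat F_{j'}(\kappa),&\kappa\in\cC_{j'},\ j'\neq j,\\
\widehat F_j(\kappa),&\kappa\notin\cC_1\cup\dots\cup\cC_N .
\end{cases}
\]
Arrays $r$ with these indices are given the norm $\|r\|=\sum_j\sum_{\kappa\notin\cC_j}e^{|\kappa|_j}|r_j(\kappa)|$. Write $f=(f_1,\dots,f_N)$, and identify a constant $c$ with the tuple $(c,\dots,c)$. If $\|\cD(F-f-c)\|\le\varepsilon$, then
\begin{equation}\label{eq:consequence}
\big|e^{-q_j}\widehat F_j-e^{-q_{j'}}\widehat F_{j'}\big|\le2\varepsilon\ \text{ on }\mathbb Z^d,
\qquad
\big|\widehat F_j-\widehat{(f_j+c)}\big|\le\varepsilon\ \text{ on }\mathcal K .
\end{equation}

Let $\varpi_j(\kappa)=e^{|\kappa|_j}$ off $\cC_j$, and $\varpi_j(\kappa)=\sum_{j'\ne j}e^{|\kappa|_{j'}+q_{j'}(\kappa)-q_j(\kappa)}$ on $\cC_j$. Fix an integer $R\ge10+11/\beta$. There is a constant $C_0$ such that, for all $F$, $j$ and $\kappa$,
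\begin{equation}\label{eq:weights}
\|\cD F\|\le\sum_{j,\kappa}\varpi_j(\kappa)|\widehat F_j(\kappa)|,\qquad
\varpi_j(\kappa)\le C_0e^{|\kappa|_j},\qquad
\varpi_j(\kappa)e^{|k|-R|l|}\le C_0e^{-9|\kappa|_j}.
\end{equation}
The first bound is the triangle inequality. The other two hold on $\cC_j$ because $\varpi_j$ has Gaussian decay there. All but finitely many of the remaining $\kappa$ satisfy $|l|\ge\beta|k|$, and hence $|k|-R|l|\le-10|\kappa|_j$.

\subsection{Corrections supported in thin slabs}

Let $\Omega=\{v\in\C^{d-1}:\max_a|\Imag v_a|\le R\}$, which is compact modulo periods. A \emph{slab} of width $\omega$ is a set
\[
\{(\varphi(v)+s,\,v):\ 0\le s\le\omega,\ v\in\T^{d-1}\}\subset\T^d,
\]
where $\varphi$ is entire, periodic, real on $\R^{d-1}$, and satisfies $\max_\Omega|\Imag\varphi|<1$. A \emph{zone} $\cZ$ is a finite disjoint union of slabs of width less than $2\pi$, or the whole torus regarded as one slab with $\varphi=0$ and $\omega=2\pi$.

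A function $w$ is \emph{regular on} $\cZ$ if it vanishes off $\cZ$ and, for each slab, $W(s,v)=w(\varphi(v)+s,v)$ extends to an entire function of $(s,v)$. Let $\|w\|_\cZ$ be the maximum of $|W|$ on $[0,\omega]\times\Omega$ over all slabs. The $k$th Fourier coefficient of $w$ in the variable $u$ is
\[
M_kw(v)=\frac1{2\pi}\sum_{\text{slabs}}\int_0^\omega W(s,v)e^{-\ii k(\varphi(v)+s)}\,ds .
\]
It is entire and periodic in $v$. Shifting the contour in $v$, and using that the widths sum to at most $2\pi$, we obtain
\begin{equation}\label{eq:contour}
|\widehat w(k,l)|\le e^{-R|l|}\max_\Omega|M_kw|\le\|w\|_\cZ\,e^{|k|-R|l|}.
\end{equation}
The first inequality holds for any bounded function whose $k$th coefficient in $u$ is entire in $v$.

\begin{definition}
A zone is \emph{$C$-thick} if there are $\eta<1/R$ and $\epsilon<1$ with the following property. For every integer $L\ge1$ there is a real regular function $w_L$ such that
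\[
\|w_L\|_\cZ\le Ce^{\eta L},\qquad \max_\Omega\big|M_kw_L-\one_{\{k=0\}}\big|\le\epsilon e^{-2L}\quad\text{for all }|k|\le L .
\]
\end{definition}

Thus $w_L$ is supported in the zone but imitates the constant $1$ at low frequencies. The whole torus is $1$-thick, with $w_L=1$.

\begin{lemma}[Correction]\label{lem:correct}
For every $C$ there is a constant $\gamma(C)$ with the following property. Let $\cZ_1,\dots,\cZ_N$ be $C$-thick zones, let $F$ be a tuple of bounded real functions with $\|\cD F\|<\infty$, and let $\varepsilon>0$. Then there are real functions $G_j$, regular on $\cZ_j$, such that
\[
\max_j\sup_{\T^d}|G_j|\le\gamma(C)\|\cD F\|,\qquad\|\cD(F-G)\|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
Fix $j$ and $\kappa=(k,l)\notin\cC_j$, and write $|\cdot|$ for $|\cdot|_j$. The tuple with $e^{\ii\kappa\cdot x}$ in position $j$ and zeros elsewhere is mapped by $\cD$ to the unit array $\one_{j,\kappa}$, whose norm is $e^{|\kappa|}$. Let $G^{j,\kappa}$ have $e^{\ii\kappa\cdot x}w_L$ in position $j$ instead, where $L=L_0+R|\kappa|$. This function is regular on $\cZ_j$ and is bounded on $\T^d$ by $Ce^{L_0}e^{|\kappa|}$.

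Consider the coefficient of $e^{\ii\kappa\cdot x}(w_L-1)$ at $\kappa'=(k',l')$. If $|k'-k|\le L$, thickness and \eqref{eq:contour} bound it by $e^{-2L-R|l'-l|}$. Otherwise $|\kappa'|\ge L/2$, and \eqref{eq:contour} bounds it by
\[
Ce^{L}e^{|k'-k|-R|l'-l|}\le Ce^{2L}e^{|k'|-R|l'|}\le Ce^{4|\kappa'|}e^{|k'|-R|l'|}.
\]
By \eqref{eq:weights},
\[
\|\cD G^{j,\kappa}-\one_{j,\kappa}\|\le C_0e^{|\kappa|}(2L+1)e^{-L}\sum_{l'\in\mathbb Z^{d-1}}e^{-(R-1)|l'|}+C_0C\sum_{|\kappa'|\ge L_0/2}e^{-5|\kappa'|}.
\]
Choose the integer $L_0$, depending on the zones only through $C$, so that the right side is at most $e^{|\kappa|}/4$ for all $j$ and $\kappa$.

Now truncate $r=\cD F$ to finitely many entries, discarding a part of norm at most $\|r\|/4$. Let $G=\sum r_j(\kappa)G^{j,\kappa}$, summed over the retained entries. Then $\sup|G_j|\le Ce^{L_0}\|r\|$ and $\|\cD(F-G)\|\le\|r\|/2$. Complex conjugation of a tuple preserves the norm of its image under $\cD$, so both bounds also hold for the real part of $G$. Repeating this step finitely many times proves the lemma with $\gamma(C)=2Ce^{L_0}$.
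\end{proof}

\subsection{Splitting a level set}

A \emph{state} consists of the following data for each $j$.
\begin{itemize}
\item A partition of $\T^d$ into open sets $O_j,E_j$ and a zone $\cZ_j$. Unless $\cZ_j=\T^d$, each slab has $O_j$ immediately beyond one face and $E_j$ immediately beyond the other.
\item Real functions $a_j,b_j$, regular on $\cZ_j$, with $|a_j-1/2|\le1/10$ and $|b_j-1|\le1/10$ on $\cZ_j$.
\end{itemize}
We set $F_j=\one_{O_j}+a_j$. This function is $1$ on $O_j$, is $0$ on $E_j$, and is fractional on $\cZ_j$.

\begin{lemma}[Splitting]\label{lem:split}
Given a state with $C$-thick zones and given $\varepsilon>0$, there are two states, marked $+$ and $-$, with $a_j^\pm=\frac12\one_{\cZ_j^\pm}$ and $b_j^\pm=b_j\one_{\cZ_j^\pm}$, such that
\begin{enumerate}
\item[(i)] $O_j\subset O_j^\pm$, $E_j\subset E_j^\pm$, and $O_j^-\cup\cZ_j^-\subset O_j^+$;
\item[(ii)] $\|\cD(F^\pm-(F\pm b/10))\|\le\varepsilon$ and $\|\cD(b^\pm-b/10)\|\le\varepsilon$;
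\item[(iii)] the zones $\cZ_j^\pm$ are $10C$-thick.
\end{enumerate}
\end{lemma}

\begin{proof}
We treat each $j$ separately and omit the index.

\emph{Construction and (i).} In each slab, cut $[0,\omega]$ into $\lambda$ cells of length $\varrho=\omega/\lambda$. Label the endpoints alternately $1$ and $0$, starting with $1$ at the face next to $O$. Take $\lambda$ odd, so that the face next to $E$ has label $0$. If $\cZ=\T^d$, take $\lambda$ even, so that the labels are consistent on the circle.

In a given cell, let $s_1$ be the endpoint labeled $1$, and let $y=|s-s_1|/\varrho\in[0,1]$. Let $p^\pm(v)$ be the value of $a\pm b/10$ at $(\varphi(v)+s_1,v)$. For real $v$ we have $0.29\le p^\pm\le0.71$ and $p^+-p^-\ge0.18$. Assign a point of the cell
\[
\text{to }O^\pm\text{ if }y<p^\pm-\tfrac1{20},\qquad
\text{to }\cZ^\pm\text{ if }|y-p^\pm|\le\tfrac1{20},\qquad
\text{to }E^\pm\text{ if }y>p^\pm+\tfrac1{20}.
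\]
Points of $O$ and $E$ keep their assignment. The labeling makes $O^\pm$ and $E^\pm$ open, and (i) holds because $p^+-p^->1/10$.

For either sign, each cell contains one new slab of width $\varrho/10$, with $O^\pm$ on one side and $E^\pm$ on the other. Its lower face is $\varphi+\psi$, where $\psi=s_1+\iota\varrho p^\pm-\varrho/20$ and $\iota\in\{-1,1\}$ is the orientation of the cell. The functions $p^\pm$ are entire and are bounded on $\Omega$ uniformly in $\lambda$ and the cell. Hence $\max_\Omega|\Imag(\varphi+\psi)|<1$ for large $\lambda$, and we have defined two states.

\emph{Proof of (ii).} For fixed real $v$, the average of $F^\pm$ over a cell is $p^\pm(v)$, and $\cZ^\pm$ fills one tenth of the cell. The functions $a$ and $b$ are uniformly continuous on each slab. So every Fourier coefficient of $F^\pm-(F\pm b/10)$ and of $b^\pm-b/10$ tends to zero as $\lambda\to\infty$.

Both differences vanish off $\cZ$. The $k$th coefficient in $u$ of either one is a sum of $O(\lambda)$ integrals of the form $\int W(s,v)e^{-\ii k(\varphi(v)+s)}ds$. Here $W$ belongs to a fixed finite set of entire functions, and the endpoints are entire periodic functions of $v$. For $v\in\Omega$, the segment of integration lies within $O(1/\lambda)$ of the corresponding $s_1$, so $|\Imag(\varphi(v)+s)|\le1$ on it when $\lambda$ is large. The sum is therefore $O(e^{|k|})$ on $\Omega$, uniformly in $\lambda$. By \eqref{eq:contour}, the Fourier coefficients are $O(e^{|k|-R|l|})$ uniformly in $\lambda$. Now \eqref{eq:weights} and dominated convergence give (ii) for large $\lambda$.

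\emph{Proof of (iii).} Fix a sign, and let $\eta,\epsilon,w_L$ witness that $\cZ$ is $C$-thick. We move $w_L$ from each cell into its new slab by polynomial extrapolation. For $s$ in a cell $I$ and $v\in\Omega$, put
\[
\alpha(s,v)=10(s-\psi(v))/\varrho .
\]
Then $|\alpha|\le A$ for some $A\ge1$ independent of $\lambda$. Let $J_\nu(\alpha,y)=\sum_{n=0}^\nu\pi_n(\alpha)\pi_n(y)$, where the $\pi_n$ are the orthonormal Legendre polynomials on $[0,1]$. For every polynomial $Q$ of degree at most $\nu$ and every $\alpha\in\C$,
\[
\int_0^1J_\nu(\alpha,y)Q(y)\,dy=Q(\alpha).
\]
We have $J_0=1$, and the $\pi_n$ grow at most exponentially in $n$ on compact sets. So there is $\Lambda\ge1$, depending only on $A$, such that $|J_\nu(\alpha,y)|\le\Lambda^\nu$ for all $\nu\geq0$, $|\alpha|\le A$ and $y\in[0,1]$.

Take $\nu=\lfloor20L/\log\lambda\rfloor$. Let $W$ represent $w_L$ on the old slab, and define $\widetilde w_L$ on the new slab in $I$ by
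\[
\widetilde W(\varrho y/10,v)=\frac{10}\varrho\int_IW(s,v)J_\nu(\alpha(s,v),y)\,ds .
\]
This function is real and regular, and
\begin{equation}\label{eq:cost}
\|\widetilde w_L\|_{\cZ^\pm}\le10\Lambda^\nu Ce^{\eta L}\le10C\exp\Big(\Big(\eta+\frac{20\log\Lambda}{\log\lambda}\Big)L\Big).
\end{equation}
For $|k|\le L$ and $v\in\Omega$, let $\chi(y)=\exp(-\ii k(\varphi(v)+\psi(v)+\varrho y/10))$. Then $\chi(\alpha(s,v))=e^{-\ii k(\varphi(v)+s)}$, so
\[
M_k\widetilde w_L(v)-M_kw_L(v)=\frac1{2\pi}\sum_I\int_IW(s,v)\Big[\int_0^1J_\nu(\alpha,y)\chi(y)\,dy-\chi(\alpha)\Big]ds .
\]
Suppose that $\sqrt\lambda\ge2A\Lambda$. Since $\varrho/10\le1/\lambda$, the function $\chi$ differs on the disc $|y|\le A$ from its Taylor polynomial of degree $\nu$ by at most
\[
e^L\sum_{n>\nu}\frac{(LA/\lambda)^n}{n!}\le e^{2L}(A/\lambda)^{\nu+1}.
\]
The bracket vanishes for that polynomial. Its modulus is therefore at most
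\[
2\Lambda^\nu e^{2L}(A/\lambda)^{\nu+1}\le e^{2L}\lambda^{-(\nu+1)/2}\le\lambda^{-1/4}e^{-3L},
\]
where the last step uses both $\nu+1\ge1$ and $\nu+1\ge20L/\log\lambda$. As $|W|\le Ce^L$, we obtain
\begin{equation}\label{eq:accuracy}
\max_\Omega\big|M_k\widetilde w_L-\one_{\{k=0\}}\big|\le(\epsilon+C\lambda^{-1/4})e^{-2L}.
\end{equation}
Choose $\lambda$ so large that $\eta+20\log\Lambda/\log\lambda<1/R$ and $\epsilon+C\lambda^{-1/4}<1$. None of the requirements on $\lambda$ involves $L$, so \eqref{eq:cost} and \eqref{eq:accuracy} prove (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:construction}}

\emph{A binary tree of states.} We attach constants $(c,c')$ to each state, and call
\[
\max\{\|\cD(F-f-c)\|,\ \|\cD(b-c')\|\}
\]
its \emph{defect}. Put $\delta_n=2^{-n}/(10\max\{1,\gamma(10^n)\})$. We construct $2^n$ states in generation $n$, each with $10^n$-thick zones, with defect at most $\delta_{n+1}/2$, and with $|b_j-1|\le(1-2^{-n})/10$ on $\cZ_j$.

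The root has $\cZ_j=\T^d$, $a_j=f_j$, $b_j=1$ and $(c,c')=(0,1)$, so its defect is zero. Given a state in generation $n$, apply Lemma~\ref{lem:split} with $\varepsilon=\delta_{n+1}/4$, and give the children the constants $(c\pm c'/10,\ c'/10)$. Their zones are $10^{n+1}$-thick and their defects are at most $\delta_{n+1}$.

For each child, apply Lemma~\ref{lem:correct} to its tuples $F-f-c$ and $b-c'$, and subtract the resulting corrections from $a$ and $b$. This reduces its defect to at most $\delta_{n+2}/2$ and leaves its partitions unchanged. It changes $a_j$ and $b_j$ by at most $\gamma(10^{n+1})\delta_{n+1}\le2^{-n-1}/10$, so the required bounds on these functions hold. This completes the induction.

\emph{Continuity.} Number the states of generation $n$ by $r=1,\dots,2^n$ in lexicographic order, with $+$ before $-$. This order is the same for all $j$. By Lemma~\ref{lem:split}(i),
\begin{equation}\label{eq:nested}
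O_j^{r'}\cup\cZ_j^{r'}\subset O_j^r\qquad\text{whenever }r<r'.
\end{equation}
In particular, the zones $\cZ_j^r$ are disjoint. Define
\[
\underline h_{j,n}=2^{-n}\sum_r\one_{O_j^r},\qquad\overline h_{j,n}=2^{-n}\sum_r\big(1-\one_{E_j^r}\big).
\]
The first function is lower semicontinuous and increases with $n$. The second is upper semicontinuous and decreases with $n$. Their difference lies between $0$ and $2^{-n}$. They therefore converge uniformly to a continuous function $h_j:\T^d\to[0,1]$. The zones of generation $n$ occupy a fraction $5^{-n}$ of the torus, and $h_j$ is locally constant outside them.

\emph{Equivalence.} Let $\phi:[0,1]\to\C$ be Lipschitz, and set
\[
\phi_{j,n}=\phi(0)+\sum_{r=1}^{2^n}\big[\phi(r2^{-n})-\phi((r-1)2^{-n})\big]F_j^r .
\]
By \eqref{eq:nested}, the sequence $F_j^1(x),F_j^2(x),\dots$ consists of ones, then at most one fractional value, then zeros. Hence $\phi_{j,n}\to\phi\circ h_j$ uniformly. The coefficients in brackets do not depend on $j$, and their moduli sum to at most $\mathrm{Lip}(\phi)$. By \eqref{eq:consequence},
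\[
\big|e^{-q_j}\widehat\phi_{j,n}-e^{-q_{j'}}\widehat\phi_{j',n}\big|\le\mathrm{Lip}(\phi)\,\delta_{n+1}\longrightarrow0 .
\]
Thus $P_{\Sigma_j}(\phi\circ h_j)$ is independent of $j$, in particular for $\phi(y)=e^{\ii ty}$. Finally take $\phi(y)=y$, for which $\phi_{j,n}$ is the average of the $F_j^r$. The constants $c$ average to zero in each generation, so \eqref{eq:consequence} gives $\widehat h_j=\widehat f_j$ on $\mathcal K$. \qed

\section{Proof of Proposition~\ref{prop:cont}}\label{app:cont}

Let $\Sigma_j=S_j^{-1}-V^{-1}$, and define $q_j$ as in Appendix~\ref{app:construction}. Comparing the forms $q_j$ is the same as comparing the forms $\kappa^\top S_j^{-1}\kappa$.

\emph{Part (a).} Let $e_1,\dots,e_d$ be the standard basis. Apply Theorem~\ref{thm:construction} with $\mathcal K=\{e_1,\dots,e_d\}$ and
\[
f_j(x)=\tfrac12+\varepsilon\sum_{a=1}^de^{q_j(e_a)}\cos x_a ,
\]
where $\varepsilon>0$ is small. Put $g_j(x)=h_j(S_j^{-1}x)$. The models are equivalent by Lemma~\ref{lem:reduce}. If $h_j$ were flat along $(v,c)$, boundedness would give $c=0$. Invariance along $v$ would then give $\kappa\cdot v=0$ whenever $\widehat h_j(\kappa)\ne0$. This includes $\kappa=e_1,\dots,e_d$, so $v=0$, a contradiction.

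\emph{Part (b).} Suppose that $T_1$ is dominated. By homogeneity and compactness, $\max_jq_j(\kappa)-q_1(\kappa)\ge c\|\kappa\|^2$ for some $c>0$. Fix $t$ and let $F_j=e^{\ii th_j-\sigma_j^2t^2/2}$. By \eqref{eq:equiv}, $\widehat F_j=e^{q_j-q_1}\widehat F_1$ as distributions on $\R^d$. Hence
\[
\widehat F_1=\sum_j\mu_j\widehat F_j,\qquad\text{where}\quad\mu_j=\frac{e^{q_1+q_j}}{\sum_{j'}e^{2q_{j'}}}\le e^{-c\|\kappa\|^2}.
\]
Every derivative of $\mu_j$ is bounded by a polynomial times $\mu_j$. The inverse Fourier transform $\rho_j$ of $\mu_j$ is therefore entire. Bounding the derivatives of $\mu_j(\kappa)e^{-\kappa\cdot y}$ of order at most $d+1$ in $L^1$ gives $\|\rho_j(\cdot+\ii y)\|_{L^1}\le Ce^{C\|y\|^2}$. Since $F_1=\sum_j\rho_j*F_j$, the function $e^{\ii th_1}$ agrees almost everywhere with an entire function $\Psi_t$ satisfying
\[
|\Psi_t(x+\ii y)|\le C_te^{C\|y\|^2}.
\]

We have $\Psi_t\Psi_{-t}=1$ on $\R^d$, and hence on $\C^d$. So $\Psi_t=e^{\ii Q_t}$ with $Q_t$ entire, real on $\R^d$, and $|\Imag Q_t(x+\ii y)|\le C_t'+C\|y\|^2$. By the Borel--Carath\'eodory inequality, $Q_t$ is a polynomial of degree at most two. Its imaginary part is then $y\cdot\nabla Q_t(x)$, which is bounded in $x$ for each $y$. Thus $Q_t$ is affine, with some slope $a_t$.

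From $\Psi_{1/n}^n=\Psi_1$ we get $a_{1/n}=a_1/n$. Consequently $\exp(\ii(h_1(x)-a_1\cdot x)/n)$ is almost everywhere constant for every integer $n\geq1$, and $h_1$ is affine almost everywhere. Gaussian smoothing now multiplies $e^{\ii th_1}$ by a positive constant. So \eqref{eq:equiv} and injectivity show that $e^{\ii th_j}$ is a positive multiple of $e^{\ii th_1}$ for every $t$. Hence $h_j=h_1$ almost everywhere, and every $g_j$ is affine.

\emph{Part (c).} The correspondence between $T$ and $\Sigma$ preserves order in both directions. If $T_1-T_2$ is indefinite, then so is $\Sigma_1-\Sigma_2$. Both candidates are then exposed, and (a) applies. Otherwise we may assume that $D=\Sigma_1-\Sigma_2\succeq0$, with $D\ne0$. Lemma~\ref{lem:cancel} gives $P_De^{\ii th_1}=e^{\ii th_2}$ everywhere, for all $t$. Thus $h_1(x+\xi_D)=h_2(x)$ almost surely, for every $x$. By continuity $h_1$ is constant along $\ran D$, so it is flat. \qed

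\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}

Part (b) was proved in Section~\ref{sec:three}. Let $\theta$ and $\theta'$ be equivalent and satisfy conditions 1) and 2). For (a) and (c) it suffices to show that $T=T'$ and $\sigma=\sigma'$. Lemmas~\ref{lem:reduce} and~\ref{lem:cancel} then give $m=m'$, $S=S'$ and $h=h'$ for every $z$.

Fix $z$. Write $p=(x,y)\in\R^{d+1}$ and
\[
G(p)=y-h(x),\qquad F=\one_{\{G>0\}},\qquad A=\diag(\Sigma,\sigma^2),
\]
with primed versions for $\theta'$. Let $Q=A-A'=\diag(D,\delta)$, where $D=\Sigma-\Sigma'$ and $\delta=\sigma^2-\sigma'^2$. Equation \eqref{eq:equiv} says that $G(p+\xi_A)$ and $G'(p+\xi_{A'})$ have the same law for every $p$. In particular $P_AF=P_{A'}F'$. Applying Lemma~\ref{lem:cancel} to $e^{\ii tG}$ and $e^{\ii tG'}$ also gives
\begin{equation}\label{eq:law}
G(p+\xi_B)\overset{\text{law}}{=}G'(p+\xi_{B'})\quad\text{for every }p,\qquad\text{whenever }Q=B-B'\text{ with }B,B'\succeq0 .
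\end{equation}
The function $h$ is flat exactly when $G$ is invariant under translations along a nonzero vector. By injectivity, this is equivalent to the same invariance of all the functions $P_Ae^{\ii tG}$. Hence $h$ is flat if and only if $h'$ is.

\medskip\noindent\emph{Step 1: an inequality for gradients.} We claim that everywhere
\begin{equation}\label{eq:gradient}
\nabla h^\top D\nabla h+\delta\ \ge\ 0\ \ge\ \nabla h'^\top D\nabla h'+\delta .
\end{equation}
By symmetry it suffices to prove the first inequality. Suppose that it fails at $x_0$. Let $p_0=(x_0,h(x_0))$ and $\nu=\nabla G(p_0)$, so that $\nu^\top Q\nu<0$.

Choose a Schwartz function $\chi_0$ whose Fourier transform is nonnegative, positive at $\nu$, and compactly supported in $\{\zeta:\zeta^\top Q\zeta<0\}$. Put $\chi=\nu\cdot\nabla\chi_0$. The integral of $\chi$ over $\{\nu\cdot p>0\}$ is a nonzero multiple of $\int_{\nu^\perp}\chi_0$, and hence of $\int_\R\widehat\chi_0(s\nu)\,ds>0$. Let $\chi_\varepsilon(p)=\varepsilon^{-d-1}\chi((p-p_0)/\varepsilon)$. Differentiability of $h$ and dominated convergence give
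\[
\int\chi_\varepsilon F\longrightarrow\int_{\{\nu\cdot p>0\}}\chi\ne0\qquad(\varepsilon\to0).
\]
On the other hand, $P_A^{-1}\chi_\varepsilon$ is a Schwartz function, so $\int\chi_\varepsilon F=\int(P_{A'}P_A^{-1}\chi_\varepsilon)F'$. After rescaling, the modulus of this integral is at most the $L^1$ norm of the inverse Fourier transform of $e^{\zeta^\top Q\zeta/(2\varepsilon^2)}\widehat\chi(\zeta)$. That function tends to zero in the Schwartz space. This contradiction proves \eqref{eq:gradient}.

\medskip\noindent\emph{Step 2: part (c).} Choose $z$ at which $h$ has a local extremum. It is strict by condition 2). For every sufficiently small $\eta\in\R^d$, the function $h(x)-\eta\cdot x$ has a local extremum nearby, where $\nabla h=\eta$. Thus $\eta^\top D(z)\eta+\delta\ge0$ for all small $\eta$. The same reasoning for $\theta'$, at some $z'$, gives $\eta^\top D(z')\eta+\delta\le0$. Hence $\delta=0$ and $D(z)\succeq0\succeq D(z')$. These relations say that $T\succeq T'$ and $T'\succeq T$.

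\medskip\noindent\emph{Step 3: part (a).} Let $d=2$, and choose $z$ at which $h$, and therefore $h'$, is not flat. Suppose that $Q\ne0$. We show that one of the two functions is flat. The roles of the models may be exchanged freely.

\emph{Case 1: $Q$ is semidefinite.} Assume that $Q\succeq0$. By \eqref{eq:law} with $B'=0$, the variable $G(p+\xi_Q)$ is almost surely constant for each $p$. So $G$ is constant along $\ran Q$, and $h$ is flat.

\emph{Case 2: $Q$ is indefinite and $D$ is singular.} We may assume that $D=vv^\top$ with $v\ne0$, and that $\delta=-c^2$ with $c>0$. By \eqref{eq:law}, $h(x+\xi_D)\sim\N(h'(x),c^2)$, so $h'(x)=\E h(x+\xi_D)$. By \eqref{eq:gradient},
\[
|v\cdot\nabla h|\ge c\ge|v\cdot\nabla h'| .
\]
By continuity we may choose the sign of $v$ so that $v\cdot\nabla h\ge c$ everywhere. Averaging gives $h'(x+tv)-h'(x)\ge ct$ for $t>0$. Hence $v\cdot\nabla h'=c$, and $h'$ is flat.

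\emph{Case 3: $Q$ is indefinite and $D$ is invertible.} Since $Q$ has size three, we may assume that it has exactly one negative eigenvalue. Write $Q=B-aa^\top$ with $B\succeq0$ and $Ba=0$. By \eqref{eq:gradient},
\[
(a\cdot\nabla G')^2\ge\nabla G'^\top B\nabla G' .
\]
At a zero of $a\cdot\nabla G'$ we therefore have $Q\nabla G'=0$, and so $\nabla h'=0$. The continuous function $a\cdot\nabla G'$ depends only on $x$, and by condition 2) it has finitely many zeros in $\R^2$. The complement of a finite subset of the plane is connected. We may thus choose the sign of $a$ so that $G'$ is nondecreasing along $a$.

Define $\psi(p)\in[-\infty,\infty]$ by requiring that $G'(p+ta)>0$ exactly when $t>\psi(p)$. With $\Phi$ the standard normal distribution function, \eqref{eq:law} gives
\[
P_BF(p+ta)=\Phi(t-\psi(p)),\qquad P_B(1-F)(p+ta)=\Phi(\psi(p)-t).
\]
For $b=B\eta$, a Gaussian change of measure shows that
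\[
e^{r^2\eta^\top B\eta/2}P_BF(p+ta+rb)=\E\big[F(p+ta+\xi_B)e^{r\eta\cdot\xi_B}\big].
\]
By H\"older's inequality, the right side is either identically zero or positive and log-convex in $r$. The same holds for $1-F$. Hence $r\mapsto\psi(p+rb)$ is identically $+\infty$, identically $-\infty$, or everywhere finite. In the finite case, both functions
\[
r\mapsto\frac1{|t|}\Big[\log\Phi\big(\pm(t-\psi(p+rb))\big)+\frac{t^2}2+\frac{r^2\eta^\top B\eta}2\Big]
\]
are convex for every $t\ne0$. With the upper sign and $t\to-\infty$, the limit is $-\psi(p+rb)$. With the lower sign and $t\to+\infty$, it is $\psi(p+rb)$. Both limits are convex, so $\psi$ is affine on the line.

It follows that $\{G'>0\}$ meets each translate of $\ran Q=\ran B\oplus\R a$ in the empty set, the whole translate, or an open half-space. If $\delta\ne0$, then $\ran Q=\R^3$ and $h'$ is affine. If $\delta=0$, then every set $\{x:h'(x)<y\}$ is empty, the whole plane, or an open half-plane. Nested half-planes have parallel boundaries, so $h'$ is constant along some direction. In both cases $h'$ is flat.

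Every case contradicts the choice of $z$. Hence $Q=0$, which gives $T=T'$ and $\sigma=\sigma'$. \qed

\end{document}
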